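# Two Classes Smooth, Three Do Not: The Energy Gap of Unregularized Cross-Entropy in One-Hidden-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the number of classes affects the smoothing of the cross-entropy landscape by width. We consider one-hidden-layer ReLU networks with standard Gaussian inputs in dimension $n\ge4$, noise-free labels and no penalty. (i) With three or more classes, for a generic labeling in the sense of Baire, the energy gap exceeds a fixed positive constant at *every* width $m\ge n+6$. For labelings arbitrarily close to a linear classifier, there are spurious valleys of depth almost $\frac12\log2$ at all these widths. (ii) With two classes, the energy gap of a generic labeling tends to zero along a sequence of widths. (iii) For any number of classes, any amount of label smoothing makes the gap tend to zero.

**Keywords:** ReLU networks, loss landscape, energy gap, cross-entropy, multiclass classification, label smoothing

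## 1 Introduction

The energy gap is the amount by which the loss must rise along a path between two models. For one-hidden-layer ReLU networks with an $\ell_1$ penalty on the output layer, Freeman and Bruna (2017) showed that it vanishes with the width under the quadratic loss. Baturin (2026a) extended this to convex Lipschitz losses. In that account, binary and multiclass cross-entropy differ only in their Lipschitz constants, $1$ and $\sqrt2$, and smoothing is suggested to survive removal of the penalty.

Are the two losses really alike once width has to act alone? We show that they are not, even for Gaussian inputs. With two classes, very large weights can always be reduced at almost no cost. With three, one logit can hold the hidden layer in place while another needs large weights to make use of it.

**Contributions.**

1. **Permanent barriers for $K\ge3$ classes.** Smoothing fails for a generic labeling, and it fails with an explicit barrier near a linear classifier (Theorem 4).
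2. **Label noise replaces the penalty.** If all conditional class probabilities are bounded below, the gap vanishes for every $K$ (Theorem 6).
3. **The threshold is three classes.** For $K=2$, the gap is upper semicontinuous in the labels, and its lower limit in the width is generically zero (Theorem 8).

## 2 Preliminary

**Network model.** With $Z(t)=\max\{0,t\}$, the logits of a network of width $m$ are
$$\Phi(x)=\sum_{i=1}^m\theta_iZ(w_i\cdot x),\qquad w_i\in S^{n-1},\quad\theta_i\in\mathbb R^K.$$
We call the $w_i$ the rows of $W$. Nonzero rows of other lengths are normalized by homogeneity. A neuron is *idle* if $\theta_i=0$.

**Loss function.** Throughout, $X\sim N(0,I_n)$ with $n\ge2$, and
$$\ell(z,k)=\log\sum_je^{z_j}-z_k.$$
A *label law* $\pi$ assigns measurably a probability vector $\pi(x)\in\mathbb R^K$ to each $x$. Its risk is $R_\pi=\mathbb E\sum_k\pi_k(X)\ell(\Phi(X),k)$. We write $e(l)$ for the infimum of the risk at width $l$, and $e(\infty)=\lim_le(l)$.

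**Energy gap.** We set
$$\epsilon_m(\pi)=\sup_{\vartheta,\vartheta'}\ \inf_\gamma\Big[\max_tR_\pi(\gamma(t))-\max\{R_\pi(\vartheta),R_\pi(\vartheta')\}\Big],$$
where $\gamma$ ranges over continuous paths between the width-$m$ parameters $\vartheta$ and $\vartheta'$. The risk is convex in $\theta$. Hence a path through $\theta=0$ joins any pair with risk at most $\max\{R_\pi(\vartheta),R_\pi(\vartheta'),\log K\}$.

**Generic labelings.** A *labeling* is a noise-free label law, that is, a measurable map $y:\mathbb R^n\to\{1,\dots,K\}$. Modulo null sets, labelings form a complete separable metric space under $d(y,y')=\mathbb P(y(X)\ne y'(X))$. A property is *generic* if it holds outside a countable union of nowhere dense sets. By Baire's theorem it then holds on a dense set.

On a compact set of parameters the loss is at most $\log K+C|x|$. The risk is therefore continuous in $y$, uniformly on that set.

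**Notation.** We write $g_\pm=\max\{0,\pm g\}$, and $a\lesssim b$ for $a=O(b)$. Linear forms are identified with vectors. Standard basis vectors are denoted $e_j$.

## 3 Three or More Classes: Barriers at Every Width

In this section $n\ge4$, $K\ge3$ and $m\ge n+6$. We insert a pattern of labels, the *lock*, into a set of small measure. At large weights, the boundary of class 3 holds all rows close to vectors orthogonal to $e_n$. The weights separating classes 1 and 2 are then too small to detect $x_n$. After an arbitrarily small further change of labels, they can detect $x_n$, but only at a much larger scale. The barrier lies between the two scales.

**Lemma 1 (Two tests).** *Let $D$ be a Euclidean ball, and let $\|g\|$ be the coefficient norm of an affine function $g\ne0$. The following hold with $c>0$ independent of $g$.*

*(i) If $\phi$ is a nonconstant affine function vanishing at the center of $D$, then*
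$$\int_D(g\operatorname{sign}\phi)_-\ge c\operatorname{dist}(g,\mathbb R\phi)^2/\|g\|.$$

*(ii) If $D'$ is a smaller concentric ball, then $\int_{D'}g_-+\int_{D\setminus D'}g_+\ge c\|g\|$.*

**Proof** (i) Let $\delta=\operatorname{dist}(g,\mathbb R\phi)\le\|g\|$. The restriction of $g$ to the hyperplane $\phi=0$ has norm comparable to $\delta$. So $|g|\ge c_1\delta$ on a part of this hyperplane that has area at least $c_1$ and lies in the concentric ball of half the radius. From each such point, move perpendicularly to the side where $\phi$ and $g$ have opposite signs. For a distance $c_2\delta/\|g\|$ we remain in $D$ and have $|g|\ge c_1\delta/2$. Integration gives the claim.

(ii) The left side is continuous and positively homogeneous in $g$. If it vanishes, then $g\le0$ on the shell, hence on $D$, while $g\ge0$ on $D'$. This forces $g=0$. The claim follows by compactness. ■

### 3.1 The lock

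Fix $0<s<1/(2m)$, and put $r=m-6\ge4$ and
$$\xi=x_1/s,\qquad\eta=x_1/s+x_2,\qquad\tau=x_3,\qquad\mathcal S=\{|x_1|\le2ms|x|\}.$$
The Gaussian measure of $\mathcal S$ tends to zero with $s$.

The reference rows $\bar w_i$ are the normalizations of two ordered groups of forms:
$$\xi,\ \xi-\tau,\ \dots,\ \xi-r\tau\quad(\text{index set }I),\qquad\eta,\ \eta-\tau,\ \dots,\ \eta-4\tau\quad(\text{index set }I').$$
There are $m$ of them, all orthogonal to $e_4,\dots,e_n$. Define
$$F=\sum_{i\in I}a_iZ(\bar w_i\cdot x),\qquad G=\sum_{i\in I'}a_iZ(\bar w_i\cdot x)$$
by the following values in the chart $\tau=1$.

- $F$ vanishes for $\xi\notin(0,r)$ and equals $(-1)^{i+1}$ at $\xi=i$, for $1\le i\le r-1$.
- $G$ vanishes for $\eta\notin(0,4)$ and equals $-2,2,-2$ at $\eta=1,2,3$.

All $a_i$ are nonzero. Moreover $\sum_Ia_i\bar w_i=\sum_{I'}a_i\bar w_i=0$, so $F$ and $G$ are even.

For $0\le i\le r+1$ and $0\le j\le5$, the *cell* $(i,j)$ is the part of the chart where $i-1<\xi<i$ and $j-1<\eta<j$. There, exactly the first $i$ neurons of $I$ and the first $j$ neurons of $I'$ are active, and $F,G$ agree with linear forms $F_i,G_j$. In particular,
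$$F_2=-2\xi+3\tau,\quad F_3=2\xi-5\tau,\quad G_2=4\eta-6\tau,\quad G_3=-4\eta+10\tau.\tag{1}$$

Define labels on $\mathcal S$ by
$$\bar y=\begin{cases}3&\text{if }F+G>0,\\2&\text{if }F+G\le0\text{ and }F>0,\\1&\text{otherwise,}\end{cases}$$
except on seven *islands*. An island is a small ball in a cell, surrounded by a concentric shell of label 1. Its label is extended along lines through the origin. We put an island of label 2 in each of the cells $(0,1),\dots,(0,5),(r+1,0)$, and an island of label 3 in the cell $(r+1,0)$.

Fix the following finitely many closed *test balls*, each inside one cell.

- **(T1)** The islands together with their shells.
- **(T2)** In each cell with $i\in\{2,3\}$ or $j\in\{2,3\}$, the function $F+G$ changes sign. Take a ball bisected by $F_i+G_j=0$, with label 3 on one half and a single label, 1 or 2, on the other.
- **(T3)** In each cell $(i,2)$ with $2\le i\le r-1$, the three labels meet in a T-junction. Take two balls bisected by $F_i+G_2=0$, with label pairs $3,1$ and $3,2$. Take a third bisected by $F_i=0$, with labels $2,1$.

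Let $U$ be a product of small open spherical caps around the $\bar w_i$. Choose them so that, for $W\in\overline U$, any two rows are linearly independent, each $w_i\cdot x$ has the sign of $\bar w_i\cdot x$ on the test balls, and each has the sign of $x_1$ outside $\mathcal S$.

For a network $\Phi$, let $p=\Phi_2-\Phi_1$ and $q=\Phi_3-\Phi_1$, with output weights $\theta^p,\theta^q\in\mathbb R^m$. Put
$$B=\|\theta^p\|+\|\theta^q\|,\qquad V=\sum_i\theta_i^pw_{i,n},\qquad J=\mathbb E\Big[\max_{k\le3}\Phi_k(X)-\Phi_{\bar y(X)}(X);\ X\in\mathcal S\Big].$$
These depend only on $(W,\theta^p,\theta^q)$. The number $V$ is the coefficient of $x_n$ in $p$ on the cone where all neurons are active.

**Lemma 2 (Rigidity of the lock).** *Fix $m$, $s$ and $b>0$. Among networks with $W\in\overline U$ and $J\le b$, uniformly as $B\to\infty$,*
$$\|W-\bar W\|=O(B^{-1/2}),\qquad V=O(B^{-1/4}).$$

**Proof** Let $P_i$ be the sum of $\theta^p_lw_l$ over the first $i$ neurons of $I$, and $P'_j$ the sum over the first $j$ neurons of $I'$. Define $Q_i,Q'_j$ in the same way from $\theta^q$. On a test ball in the cell $(i,j)$, we have $p=P_i+P'_j$ and $q=Q_i+Q'_j$.

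By homogeneity and positivity of the Gaussian density, the integrand of $J$ has Lebesgue integral $O(1)$ over each test ball. Lemma 1 therefore applies to the difference of the two logits whose labels occur in that ball.

*Step 1: The islands.* By (T1) and Lemma 1(ii),
$$P'_1,\dots,P'_5,\ P_{r+1},\ Q_{r+1}=O(1).\tag{2}$$
In particular, $\theta_i^p=O(1)$ for $i\in I'$.

*Step 2: The T-junctions.* Consider a cell in (T3). By Lemma 1(i), the linear pieces of $q$ and $q-p$ are within $O(\sqrt B)$ of the line $\mathbb R(F_i+G_2)$. The same is then true of $p$. The piece of $p$ is also within $O(\sqrt B)$ of the different line $\mathbb RF_i$, so it is $O(\sqrt B)$.

Together with (2), this bounds $P_0,P_2,P_3,\dots,P_{r-1},P_{r+1}$ by $O(\sqrt B)$. Consecutive terms of this list differ by a combination of at most two independent rows. Hence
$$\|\theta^p\|=O(\sqrt B).\tag{3}$$

*Step 3: The rows.* By (3) and Lemma 1(i), in every cell of (T2) the linear condition
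$$Q_i+Q'_j\in\mathbb R(F_i+G_j)\tag{4}$$
holds up to an error $O(\sqrt B)$. Regard (4) as a system in the vectors $u_l=\theta^q_lw_l\in\mathbb R^n$. We claim that its exact solutions are the multiples of $\bar u=(a_l\bar w_l)_l$.

The cell $(0,2)$ gives $Q'_2\in\mathbb RG_2$. After subtracting a multiple of $\bar u$, we may assume $Q'_2=0$. Then, successively:

- for $i=2,3$, the cells $(i,0)$ and $(i,2)$ give $Q_i\in\mathbb RF_i\cap\mathbb R(F_i+G_2)=\{0\}$;
- for every $j$, the cells $(2,j)$ and $(3,j)$ give $Q'_j\in\mathbb R(F_2+G_j)\cap\mathbb R(F_3+G_j)=\{0\}$;
- for every $i$, the cells $(i,2)$ and $(i,3)$ give $Q_i\in\mathbb R(F_i+G_2)\cap\mathbb R(F_i+G_3)=\{0\}$.

By (1), the last two intersections could be nonzero only if $G_j=\tau$ or $F_i=-2\tau$, and neither occurs. This proves the claim.

The system is fixed and finite-dimensional, so $u=c\bar u+O(\sqrt B)$ for some $c$. By (3), $|c|$ is comparable to $B$. Since every $a_i$ is nonzero and $W\in\overline U$,
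$$w_i=\bar w_i+O(B^{-1/2}),\qquad\theta_i^q=ca_i+O(\sqrt B).\tag{5}$$

*Step 4: The coefficient of $x_n$.* Estimates (3) and (5) alone give only $V=O(1)$. To improve this, apply Lemma 1(i) again to the balls with labels $2,1$, now using (3). It gives
$$\operatorname{dist}(P_i,\mathbb RF_i)=O(B^{1/4}),\qquad2\le i\le r-1.$$
Replacing each $w_l$ by $\bar w_l$ changes $P_i$ by $O(1)$. So, in the chart, the linear spline $\sum_I\theta_l^pZ(\bar w_l\cdot x)$ is $O(B^{1/4})$ at $\xi=\frac32,\frac52,\dots,r-\frac32$. By (2), its piece on $\xi>r$ is $O(1)$.

If these quantities all vanish, the values of the spline at $1,\dots,r-1$ are successive negatives of one another, and it is a multiple of $F$. Consequently
$$\theta_i^p=\mu a_i+O(B^{1/4})\quad(i\in I),\qquad\mu=O(\sqrt B).$$
By (5), $w_{i,n}=O(B^{-1/2})$. The last coordinate of $Q_{r+1}=O(1)$, together with (5), gives $c\sum_Ia_iw_{i,n}=O(1)$. Therefore
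$$V=\mu\sum_Ia_iw_{i,n}+O(B^{1/4}B^{-1/2})=O(B^{-1/4}).\qquad■$$

### 3.2 Inserting a valley

For a labeling $y$, a matrix $A\in\mathbb R^{K\times n}$ and $0\le v<1$, define
$$\Lambda_y^v(A)=\mathbb E\big[\ell(AX,y(X));\ X_1>v|X|\big]+\mathbb P(X_1<-v|X|)\log K.$$
Thus $\Lambda_y^0(A)$ is the risk of the predictor $Ax\,\mathbf 1\{x_1>0\}$.

**Proposition 3 (Valleys are open and dense).** *Let $\mathcal O$ be an open set of labelings. Suppose that a matrix $A$ and numbers $\alpha<\beta$ and $0<v<1$ satisfy, for all $y\in\mathcal O$,*
$$\Lambda_y^0(A)<\alpha,\qquad\Lambda_y^v(A')\ge\beta\ \text{ whenever }|A'_{2n}-A'_{1n}|\le v.\tag{6}$$
*Then, for each $m\ge n+6$, every labeling in a dense open subset of $\mathcal O$ has both of the following properties.*

1. *$\epsilon_m\ge\beta-\alpha$.*
2. *Some width-$m$ network has risk below $\alpha$, and every path from it with risk below $\beta$ keeps its risk at least $\mathbb P(X_1<-v|X|)\log K$.*

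**Proof** Fix $y\in\mathcal O$. It suffices to find a nonempty open set of such labelings arbitrarily near $y$.

Put $M(x)=1+\log K+2\|A\||x|$. Let $\tilde y$ equal $\bar y$ on $\mathcal S$ and $y$ elsewhere. Choose $s\le v/(2m)$ so small that $\tilde y$ lies in $\mathcal O$, is as close to $y$ as required, and
$$\Lambda_y^0(A)+\mathbb E[M(X);X\in\mathcal S]<\alpha.\tag{7}$$

*Step 1: A barrier that survives changes of labels.* By Lemma 2, there is $B_0$ such that
$$W\in\overline U,\quad B=B_0,\quad J\le\beta+1\quad\Longrightarrow\quad W\in U,\quad|V|\le v.\tag{8}$$
For a labeling $y'$, let $J'$ be the expectation defining $J$, restricted to $\{y'=\tilde y\}$. Then $0\le J'\le R_{y'}$, and $J'$ is positively homogeneous in $\theta$.

The set of $(W,\theta^p,\theta^q)$ with $W\in\overline U$ and $B=B_0$ is compact. Hence there is $\delta_0>0$ such that $d(y',\tilde y)<\delta_0$ implies $y'\in\mathcal O$ and $J\le J'+1$ on this set.

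For such $y'$, no path with risk below $\beta$ can leave the open set
$$\mathcal T=\{W\in U,\ B>B_0\}.$$
Indeed, at the first exit point we have $W\in\overline U$ and $B\ge B_0$. Scaling $\theta$ down to $B=B_0$ and applying (8) shows that $W\in U$. So the exit point itself has $B=B_0$, and (8) gives $|V|\le v$. This network equals a linear map $A'x$ on $\{x_1>v|x|\}$, with $A'_{2n}-A'_{1n}=V$, and vanishes on the opposite cone. By (6) its risk is at least $\beta$, a contradiction.

*Step 2: A network behind the barrier.* The space $\{b\in\mathbb R^I:\sum_Ib_i\bar w_i=0\}$ has dimension $m-7\ge n-2$. Choose $b^4,\dots,b^n$ in it so that $(a_i)_{i\in I},b^4,\dots,b^n$ are independent. Then choose vectors $t_i\in\mathbb R^n$ with
$$\sum_Ia_it_i=0,\qquad\sum_Ib_i^lt_i=e_l\quad(4\le l\le n).$$
For $\sigma>0$, put $w_i^\sigma=\bar w_i+\sigma t_i$ on $I$ and $w_i^\sigma=\bar w_i$ on $I'$. Define
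$$F^\sigma=\sum_Ia_iZ(w_i^\sigma\cdot x),\qquad h_l^\sigma=\sigma^{-1}\sum_Ib_i^lZ(w_i^\sigma\cdot x)\quad(l\ge4).$$
The three functions
$$Z(x_1),\qquad\frac{Z(x_1+sx_2)-Z(x_1)}s,\qquad\frac{Z(x_1)-Z(x_1-sx_3)}s$$
are networks on the reference rows. Replace each $\bar w_i$ by $w_i^\sigma$ in them to obtain $h_1^\sigma,h_2^\sigma,h_3^\sigma$. Finally, let
$$\Phi^\sigma=Ah^\sigma+\sigma^{-2}F^\sigma(e_2-e_1)+\sigma^{-3}(F^\sigma+G)e_3.$$
This network has width $m$ and lies in $\mathcal T$ for small $\sigma$.

*Step 3: Its risk.* Fix $x$ and let $\sigma\to0$. We always have $h^\sigma(x)=O(1/\sigma)$ and $F^\sigma(x)\to F(x)$. If $\xi/\tau\notin[0,r]$, the neurons in $I$ are eventually all active or all inactive. In that case $F^\sigma(x)=0$ for small $\sigma$, and $h^\sigma(x)$ converges to a vector of norm at most $|x|$.

Almost every $x$ falls under one of four cases.

- If $F+G>0$, logit 3 dominates, and the loss for $\tilde y$ tends to zero.
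- If $F+G<0$ and $F\ne0$, logit 2 or logit 1 dominates according to the sign of $F$. Again the loss tends to zero.
- If $x\in\mathcal S$, $\xi/\tau\notin[0,r]$ and $G\le0$, then eventually $\Phi^\sigma=Ah^\sigma+\sigma^{-3}Ge_3$. Label 3 occurs here only where $G=0$. So the limiting loss is at most $M(x)-1$.
- If $x\notin\mathcal S$, then $\Phi^\sigma(x)\to Ax\,\mathbf 1\{x_1>0\}$.

In each case $\ell(\Phi^\sigma(x),\tilde y(x))\le M(x)$ for small $\sigma$. Obtain $y^\sigma$ from $\tilde y$ by changing the label, wherever this inequality fails, to the first index of a largest logit of $\Phi^\sigma$.

Then $d(y^\sigma,\tilde y)\to0$, and the loss for $y^\sigma$ is at most $M$ everywhere. By the reverse Fatou lemma and (7), $R_{y^\sigma}(\Phi^\sigma)<\alpha$ for small $\sigma$. Fix such a $\sigma$ with $d(y^\sigma,\tilde y)<\delta_0$. Both strict inequalities persist for all labelings near $y^\sigma$.

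For these labelings, Step 1 confines to $\mathcal T$ every path from $\Phi^\sigma$ with risk below $\beta$. Exchanging two neurons gives a point outside $\mathcal T$ with the same risk, which proves property 1. Every network in $\mathcal T$ vanishes on $\{x_1<-v|x|\}$, which proves property 2. ■

**Theorem 4 (Smoothing fails generically).** *Let $n\ge4$ and $K\ge3$.*

*(a) A generic labeling $y$ satisfies*
$$\inf_{m\ge n+6}\epsilon_m(y)>0.$$

*(b) Let $y_0=1+\mathbf 1\{x_n>0\}$ and $0<\delta<\frac1{10}$. There is a labeling $y$ with $d(y,y_0)<\delta$ and $e(2)<\delta$ such that, for every $m\ge n+6$,*
$$\epsilon_m(y)\ge\tfrac12\log2-2\delta.$$
*Moreover, at each of these widths some network has risk below $\frac12\log K+\delta$, and every path from it to risk below $\frac12\log K-\delta$ reaches risk at least $\frac12\log(2K)-\delta$.*

**Proof** Whenever (6) holds, we intersect the dense open sets of Proposition 3 over all $m$. A generic member of $\mathcal O$ then has both properties at all widths $m\ge n+6$. It remains to verify (6).

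(a) Adding a common row to all rows of a matrix does not change $\Lambda_y^v$. We therefore work with matrices whose rows sum to zero.

Any labeling can be changed on an arbitrarily small set to a labeling $y_*$ with two features. First, in the chart $x_1=1$ it has an island of each label $k\ge2$, surrounded by label 1. Second,
$$\mathbb E[X_n;\ X_1>0,\ y_*(X)=1]\ne0.\tag{9}$$
If necessary, (9) is arranged by adding or removing label 1 on a small part of $\{x_1>0,x_n>0\}$, away from the islands and their shells.

By Lemma 1(ii), the strictly convex function $\Lambda_{y_*}^0$ is coercive. Let $A$ be its unique minimizer. Its last column is not zero. Otherwise the predicted probabilities would be independent of $X_n$, and stationarity in $A_{1n}$ would contradict (9). After renaming classes, we may thus assume $A_{1n}\ne A_{2n}$.

Take a closed ball $\mathcal D$ around $A$ on which $|A'_{2n}-A'_{1n}|$ is bounded away from zero, and choose
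$$\Lambda_{y_*}^0(A)<\alpha<\beta<\min_{\partial\mathcal D}\Lambda_{y_*}^0.$$
These inequalities persist for $\Lambda_y^v$ when $v$ is small and $y$ is near $y_*$. By convexity, $\Lambda_y^v\ge\beta$ outside $\mathcal D$. So (6) holds on a neighborhood of $y_*$ for some $v>0$.

The union of these neighborhoods is open and dense. By separability, countably many of them cover it. This proves (a).

(b) Take $A=T(e_2-e_1)e_n^\top$, with $T$ so large that the two-neuron network $Ax$ has risk below $\delta$ for $y_0$. For $y$ near $y_0$, we then have $e(2)<\delta$ and $\Lambda_y^0(A)<\alpha:=\frac12\log K+\delta$.

Suppose $|A'_{2n}-A'_{1n}|\le v$, and let $x^*$ be $x$ with its last coordinate negated. Discarding the other classes and using convexity of the logistic loss gives
$$\ell(A'x,y_0(x))+\ell(A'x^*,y_0(x^*))\ge2\log(1+e^{-v|x_n|})\ge2\log2-v|x_n|$$
for $x_n\ne0$. Integrating over the pairs on which $y=y_0$ yields
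$$\Lambda_y^v(A')\ge\mathbb P(X_1>v|X|)\log(2K)-2d(y,y_0)\log2-v.$$
For small $v$ and $y$ near $y_0$, this is at least $\beta:=\frac12\log(2K)-\delta$. For small $v$ we also have $\mathbb P(X_1<-v|X|)\log K\ge\frac12\log K-\delta$. Proposition 3 and Baire's theorem now give (b). ■

## 4 Asymptotic Smoothing under Label Noise

Label noise bounds the function computed by a network in a sublevel set, but it does not bound the weights. We therefore need to remove a neuron at a cost controlled by
$$\|\Phi\|_1=\int_{S^{n-1}}|\Phi|,$$
which is a constant multiple of $\mathbb E|\Phi(X)|$.

**Lemma 5 (Removing one neuron).** *There are $C$ and $m_0$, depending only on $n$ and $K$, with the following property. Every network $\Phi$ with $m\ge m_0$ neurons is within $Cm^{-1/n}\|\Phi\|_1$, in the norm $\|\cdot\|_1$, of a network using only $m-1$ of its rows.*

**Proof** We may assume that the rows are distinct. Call the lines they span *sites*. There are at least $m/2$ sites. Measure the distance between lines by the sine of their angle, which is a Euclidean distance under $w\mapsto ww^\top/\sqrt2$.

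Let $D=D(n,K)$ be the integer fixed in Step 3. A *cluster of scale* $t\le1/(2D)$ is a set $\mathcal C$ of at most $D$ sites, of diameter at most $Dt$, at distance at least $t$ from all other sites. Let $w_{\mathcal C}$ be a unit vector in one of its sites. Let $T$ be the linear map that multiplies $w_{\mathcal C}$ by $1/t$ and fixes $w_{\mathcal C}^\perp$. Summing over the neurons whose sites lie in $\mathcal C$, put
$$M_{\mathcal C}=\sum\operatorname{sign}(w_i\cdot w_{\mathcal C})\,\theta_iw_i^\top,\qquad\mathcal E_{\mathcal C}=t\|M_{\mathcal C}T^{-1}\|.$$

*Step 1: Detecting one cluster.* We claim that, for every unit vector $\nu$,
$$\mathcal E_{\mathcal C}\lesssim\int_{S^{n-1}}|\nu\cdot Tx|\,|Tx|^{-n-2}|\Phi(x)|\,dx.\tag{10}$$
Choose coordinates with $w_{\mathcal C}=e_n$, write $u=(u',u_n)$, and let $u_i=T^{-1}w_i$. The slopes $u_i'/u_{i,n}$ of the cluster have norm at most $2D$. They are at distance at least 1 from all other finite slopes, because the distance between two sites is at most $|w_i/w_{i,n}-w_j/w_{j,n}|$.

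Mollifying the indicator of their $\frac12$-neighborhood gives a smooth function $\chi$ that equals 1 near the slopes of the cluster and 0 near all other slopes. Its support and derivatives are uniformly bounded.

Fix $\zeta\in C_c^\infty(1,2)$ with $\int\zeta(r)\,dr/r=1$. For a unit vector $e$, let
$$H(\omega)=(\nu\cdot\omega)(e\cdot\omega)-\tfrac12(\nu\cdot e)(\nu\cdot\omega)^2,$$
so that $\partial_\nu H(\omega)=e\cdot\omega$. With the convention $\hat\psi(\omega)=\int\psi(z)e^{-\mathrm i\omega\cdot z}dz$, define $\psi$ by
$$\hat\psi(\omega)=2\pi\mathrm i\,\zeta(\omega_n)\chi(\omega'/\omega_n)H(\omega).$$
Its Schwartz seminorms are uniformly bounded.

If $\hat\varphi\in C_c^\infty(\mathbb R^n\setminus\{0\})$, then $Z''=\delta_0$ and one-dimensional Fourier inversion give
$$\int\varphi(z)Z(u\cdot z)\,dz=-\frac1{2\pi}\int_{\mathbb R}\hat\varphi(ru)\,r^{-2}\,dr.$$
For $\varphi=(\nu\cdot z)\psi$ we have $\hat\varphi=\mathrm i\partial_\nu\hat\psi$. The right side then equals $\operatorname{sign}(u_n)\,\partial_\nu[\chi(u'/u_n)H(u)]$ if $u_n\ne0$, and zero otherwise. Summing over the neurons,
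$$\int(\nu\cdot z)\psi(z)\Phi(T^{-1}z)\,dz=M_{\mathcal C}T^{-1}e.$$
Substitute $z=Tx$ and pass to polar coordinates. Since $\int_0^\infty r^{n+1}|\psi(rTx)|\,dr\lesssim|Tx|^{-n-2}$, we obtain (10).

*Step 2: Summing over clusters.* For any family of distinct clusters, each with one chosen scale,
$$\sum_{\mathcal C}\mathcal E_{\mathcal C}^n\lesssim\|\Phi\|_1^n.\tag{11}$$
To prove this, write $|\det(Tx^1,\dots,Tx^n)|$ as the product of the distances from each vector to the span of its predecessors. Apply (10) $n$ times, with $\nu$ orthogonal to that span. Since $|Tx|\ge\max\{1,|w_{\mathcal C}\cdot x|/t\}$ on the sphere,
$$\mathcal E_{\mathcal C}^n\lesssim\int t^{-1}|\det(x^1,\dots,x^n)|\prod_{j=1}^n\frac{|\Phi(x^j)|\,dx^j}{(1+|w_{\mathcal C}\cdot x^j|/t)^2}.$$
The cylinder
$$\mathcal R_{\mathcal C}=\{u:1\le t\,u\cdot w_{\mathcal C}\le2,\ \operatorname{dist}(u,\mathbb Rw_{\mathcal C})\le1\}$$
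has volume comparable to $1/t$. Hence
$$t^{-1}\prod_j(1+|w_{\mathcal C}\cdot x^j|/t)^{-2}\lesssim\int_{\mathcal R_{\mathcal C}}\prod_j(1+|u\cdot x^j|)^{-2}\,du.$$

These cylinders have bounded overlap. Indeed, if $u\in\mathcal R_{\mathcal C}$, then $1\le t|u|\le3$. So each site of $\mathcal C$ is within $O(1/|u|)$ of $\mathbb Ru$ and has at most $D$ sites at distance less than $1/|u|$. Only $O(1)$ sites have both properties, and they form $O(1)$ sets.

The last integral, taken over all of $\mathbb R^n$, equals $2^n/|\det(x^1,\dots,x^n)|$. The determinants cancel, which proves (11).

*Step 3: Finding clusters.* Take a minimum spanning tree of the sites. Its degrees are at most some $\Delta(n)$, since edges at a common vertex form angles of at least $60^\circ$ in the Euclidean embedding. The distance from any set of sites to its complement is attained by a tree edge. Put
$$N=2nK+1,\qquad D_0=2^{N+3},\qquad D=(\Delta+1)D_0.$$

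Partition the tree into connected pieces with between $D_0$ and $D$ vertices. To do so, root it, repeatedly detach a minimal full subtree with at least $D_0$ vertices, and attach the remainder to an adjacent piece.

The pieces themselves form a tree, so more than half of them have at most three outgoing edges. Only $O(1)$ edges are longer than $1/(2D)$, because deleting these edges leaves components separated by that distance. Thus, for large $m$, there are $\gtrsim m$ pieces with at most three outgoing edges and no long internal edge.

Split each of these pieces recursively at a longest edge. This gives a binary tree of subsets. For a nonroot node $\mathcal C$, let $t$ be the length of the edge whose removal created it. Its parent has diameter at most $Dt$. If $\mathcal C$ meets no outgoing edge of the piece, all tree edges leaving it have length at least $t$, so it is a cluster of scale $t$. Call such nodes *interior*. Descendants of interior nodes are interior.

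By (11), there is a piece in which all interior nodes satisfy $\mathcal E_{\mathcal C}\lesssim\mathcal E:=m^{-1/n}\|\Phi\|_1$.

*Step 4: Removing a neuron.* The binary tree of this piece has a leaf $\mathbb Rw_*$ of depth at least $N+3$. The siblings of the nodes on the path to that leaf are disjoint. At least $N$ of them, say $\mathcal C_1,\dots,\mathcal C_N$, are interior.

Orient all sites of the piece, and all vectors $w_{\mathcal C}$, to lie within $30^\circ$ of $w_*$. Suppose that an oriented site $w$ is within $Dt$ of $w_{\mathcal C}$. The functions $M_{\mathcal C}x\,\mathbf 1\{w_{\mathcal C}\cdot x>0\}$ and $M_{\mathcal C}x\,\mathbf 1\{w\cdot x>0\}$ differ on the sphere only where $|w_{\mathcal C}\cdot x|\le2Dt$. There $|Tx|=O(1)$, so their distance in $\|\cdot\|_1$ is $O(\mathcal E_{\mathcal C})$.

Let $\Phi_{\mathcal C}$ be the subnetwork on $\mathcal C$. For a single site, it equals $M_{\mathcal C}x\,\mathbf 1\{w_{\mathcal C}\cdot x>0\}$ plus a linear map. The matrices $M_{\mathcal C}$ add over children. Apply the preceding estimate from each child to its parent, and finally from $\mathcal C_j$ to $w_*$. This shows that $\Phi_{\mathcal C_j}$ is within $O(\mathcal E)$ of the space of maps that are linear on each side of $w_*^\perp$.

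That space has dimension $N-1$. So there are coefficients $c_j\in[-1,1]$, one of them equal to 1, with $\|\sum_jc_j\Phi_{\mathcal C_j}\|_1\lesssim\mathcal E$. Subtracting this sum from $\Phi$ removes a neuron. ■

**Theorem 6 (Label noise restores smoothing).** *Let $n,K\ge2$, and suppose that $\pi_k(x)\ge\rho>0$ for all $k$ and $x$. There is $C=C(n,K,\rho)$ such that, for each $l$ and all sufficiently large $m$,*
$$\epsilon_m(\pi)\le e(l)-e(\infty)+C\,l\,m^{-1/n}.$$
*In particular, $\epsilon_m(\pi)\to0$.*

**Proof** Let $\lambda\ge e(\infty)$ be the larger of the two endpoint risks. If $\lambda\ge\log K$, the path through zero has no barrier. So assume $\lambda<\log K$.

The logits can be made to sum to zero along a path of constant risk. After that,
$$R_\pi\ge\rho\,\mathbb E\big[\max_k\Phi_k(X)-\min_k\Phi_k(X)\big]\gtrsim\|\Phi\|_1.$$
The risk is also Lipschitz in $\|\cdot\|_1$. While the risk is at most $\log K+1$, Lemma 5 and linear interpolation of the output weights therefore make one more neuron idle at cost $O(m^{-1/n})$. For large $m$, we can obtain $l$ idle neurons at each endpoint in this way.

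We finish as Freeman and Bruna (2017) do. Move the idle rows to those of a width-$l$ network with risk at most $e(l)+\delta$, and interpolate the output weights to that network. By convexity, the risk on this segment is at most its larger endpoint value. When $m\ge3l$, the same move transfers both resulting copies to a common set of $l$ positions, disjoint from the two sets already used. The remaining rows are idle and can be aligned freely. Now let $\delta\to0$. ■

## 5 Two Classes: Large Weights Can Be Reduced

For $K=2$ only the difference of the logits matters. After a move at constant risk, we may take $\Phi=(0,f)$ with $f=\sum_i\theta_iZ(w_i\cdot x)$ and scalar $\theta_i$. The product $\theta_iw_i$ then ranges over a vector space. Its analogue for more classes is a matrix constrained to have rank at most one, and the following argument does not apply to it.

**Lemma 7 (Uniform reduction of weights).** *Let $K=2$. For every $m$ and $\delta>0$ there is $M=M(m,n,\delta)$ with the following property. Every width-$m$ network is joined to one with $\max_i|\theta_i|\le M$ by a path on which $R_\pi$ exceeds its initial value by at most $\delta$, simultaneously for all label laws $\pi$.*

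**Proof** Put $u_i=\theta_iw_i$, and $u_S=\sum_{i\in S}u_i$ for $S\subset\{1,\dots,m\}$. Then $f(x)=u_{S(x)}\cdot x$, where $S(x)$ is the set of active neurons.

We maintain a family $\mathcal F$ of subsets and a bound $M$ with $|u_S|\le M$ for all $S\in\mathcal F$. Initially $\mathcal F=\{\emptyset\}$ and $M=1$. Each round adds one set to $\mathcal F$.

*Step 1: One round.* There are only finitely many possible families. By linear algebra, there are therefore vectors $u_i'$ with
$$u'_S=u_S\quad(S\in\mathcal F),\qquad\sum_i|u'_i|\le E:=C_mM,$$
where $C_m\ge1$ depends only on $m$. Choose $M'>E$, and move along
$$u(t)=tu+(1-t)u'$$
with $t$ decreasing from 1. Stop as soon as some $S\notin\mathcal F$ has $|u_S(t)|\le M'$. This happens before $t=0$, and possibly at once. The sums indexed by $\mathcal F$ have not changed. Add $S$ to $\mathcal F$ and replace $M$ by $M'$.

Neurons with $\{i\}\in\mathcal F$ stay fixed. For the others, $u_i(t)\ne0$ during the motion, and we keep the sign of $\theta_i$. This defines a continuous path of parameters, with outputs $f_t$.

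*Step 2: Its cost.* During the motion, $|tu_S|\ge M'-E$ for all $S\notin\mathcal F$. Hence the set
$$N_t=\big\{x:\ |tu_S\cdot x|\le(E+\sqrt{M'})|x|\ \text{ for some }S\notin\mathcal F\big\}$$
has Gaussian measure tending to zero as $M'\to\infty$, uniformly in $u$ and $t$.

Outside $N_t$ the active set is unchanged. If $S(x)\in\mathcal F$, then $f_t(x)=f(x)$. Otherwise $f_t(x)$ has the sign of $f(x)$, and
$$\sqrt{M'}|x|\le|f_t(x)|\le|f(x)|.$$
For either label, the loss therefore rises by at most $e^{-\sqrt{M'}|x|}$.

On $N_t$ we use $|f_t-tf|\le E|x|$, which holds because $Z$ is 1-Lipschitz and homogeneous. Replacing $f$ by $tf$ raises the loss by at most $\log2$. The increase in risk is thus at most
$$\mathbb E\,e^{-\sqrt{M'}|X|}+\mathbb E\big[\log2+E|X|;\ X\in N_t\big].$$
This is below $2^{-m}\delta$ for a choice of $M'$ depending only on $M,m,n,\delta$. After fewer than $2^m$ rounds, $\mathcal F$ contains all singletons. ■

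We say that $\pi^j\to\pi$ *weakly* if $\mathbb E[g(X)\pi^j(X)]\to\mathbb E[g(X)\pi(X)]$ for every integrable $g$. For labelings, convergence in $d$ implies weak convergence.

**Theorem 8 (Two classes).** *Let $K=2$ and $n\ge2$. If $\pi^j\to\pi$ weakly, then for every $m$,*
$$\limsup_j\epsilon_m(\pi^j)\le\epsilon_m(\pi).$$
*A generic labeling $y$ satisfies $\liminf_{m\to\infty}\epsilon_m(y)=0$.*

**Proof** The risks $R_{\pi^j}$ converge pointwise to $R_\pi$ and are equicontinuous on compact sets of parameters. So they converge uniformly on such sets.

Fix $\delta>0$, and pass to a subsequence realizing the upper limit. For each $j$, take a pair whose barrier is at least $\epsilon_m(\pi^j)-\delta$, and let $\lambda_j$ be its larger risk. By Lemma 7, both points can be moved into a fixed compact set with risk at most $\lambda_j+\delta$ along the way.

Along a further subsequence, the new points converge to some $\vartheta,\vartheta'$. Join these by one fixed path whose barrier for $R_\pi$ is at most $\epsilon_m(\pi)+\delta$. Adding short arcs at its ends, we join the $j$-th pair with risk at most
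$$\lambda_j+\epsilon_m(\pi)+2\delta+o(1).$$
This proves the first claim.

It follows that each set
$$\mathcal U_j=\{y:\epsilon_m(y)<1/j\text{ for some }m\ge j\}$$
is open. To see that it is dense, fix a labeling $y$ and $0<\rho<\frac12$. Let $\pi$ be the law obtained by flipping $y$ with probability $\rho$. By Theorem 6, $\epsilon_m(\pi)<1/j$ for some $m\ge j$.

Let $y_N$ be $y$ flipped on the stripes where the fractional part of $Nx_1$ is below $\rho$. By the Riemann–Lebesgue lemma for periodic functions, $y_N\to\pi$ weakly and $d(y_N,y)\to\rho$. The first claim gives $y_N\in\mathcal U_j$ for large $N$. Since $\rho$ is arbitrary, $\mathcal U_j$ is dense. Every labeling in $\bigcap_j\mathcal U_j$ satisfies the second claim. ■

## 6 Related Work

The closest works are Freeman and Bruna (2017) and Baturin (2026a). The later treatment by Baturin (2026b), for a scalar logit, proves a gap $O(m^{-1/(n-1)})$ at fixed levels above the limiting optimum and $O(m^{-1/(n+1)})$ near it. These arguments control the output weights through the penalty, and their constants diverge as it tends to zero. Nguyen (2019) proves exact connectivity of empirical sublevel sets under width conditions that grow with the sample size.

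Earlier negative results are of two kinds. Venturi, Bandeira and Bruna (2019) construct arbitrarily deep valleys for the square loss, with a distribution chosen after the width. Other work fixes the distribution and finds spurious local minima. Safran and Shamir (2018) do so for Gaussian inputs, and Zimmermann et al. (2026) and Huang et al. (2026) obtain such minima at arbitrarily large widths. Local minimality gives no lower bound on the depth of a valley. In Theorem 4, the distribution and the depth are both fixed before the width is chosen.

The linearizing variables $\theta_iw_i$ are those of the convex reformulation of Pilanci and Ergen (2020). The rank-one constraint for vector outputs is studied by Sahiner et al. (2021). In Lemma 5, the test functions are modeled on ridgelets (Candès, 1999), and the cancellation of determinants follows an idea from estimates for $k$-plane transforms (Drury, 1984).

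## 7 Discussion and Limitations

At each width, the barriers of Theorem 4 survive a sufficiently small penalty $\kappa\|\theta\|_1$. The endpoints stay below $\alpha$, and the penalty can only raise a path. For $K\ge3$, therefore, no vanishing bound on the energy gap can be uniform in $\kappa>0$, even for one fixed distribution with Gaussian inputs.

Genericity here is topological. The labelings we construct have structure on arbitrarily small scales, and the networks in the valleys have very large weights. We make no claim that training from a standard initialization enters these valleys.

For two classes we prove decay along a sequence of widths, and only for generic labelings. This is enough to exclude Theorem 4(a) at $K=2$. Whether $\epsilon_m(y)\to0$ for every binary labeling remains open. The dimensions $n=2,3$ are also not covered when $K\ge3$.

## 8 Conclusion

Without a penalty, convexity and Lipschitz continuity of the loss do not determine whether width lowers the energy gap. For Gaussian inputs in dimension at least four and generic noise-free labels, suitable widths make the gap arbitrarily small with two classes, while with three or more it stays bounded below at all large widths. Any positive amount of label smoothing restores its decay.
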